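# Mixed Bilinear Quantum Systems with Polynomial Variables Are Physically Realizable Only as Cascades

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper characterizes the bilinear quantum stochastic differential equations (QSDEs) that preserve the canonical commutation relations (CCRs) of $n$ oscillators and an $N$-level system. Any finite number of fields without scattering is allowed, and the state may be enlarged by finitely many linearly independent polynomial variables. The CCRs alone are shown to force a cascade: the $N$-level system is autonomous and reaches the oscillators only through its output field. Physical realizability, understood algebraically as the existence of polynomial Hamiltonian and coupling operators, is equivalent to preservation of the CCRs and of the relations defining the added variables. Explicit matrix conditions are given when no variables are added, and all realizing models are listed when there is a single oscillator. For the Jaynes–Cummings model with a separately damped cavity, no nonconstant polynomial observable belongs to a finite bilinear system of Heisenberg equations.

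## I. Introduction

Many quantum optical devices combine finite-level systems with oscillators. State space methods can be applied to such a device when finitely many of its variables obey a bilinear QSDE. This happens when an atom drives a linear cavity through a one-way channel. Cascades of this kind go back to [2], [8] and are described by the series product of [9]. For the design of coherent observers and controllers (see, e.g., [16]), one would like to know which other interconnections have such a description.

Physical realizability conditions decide whether a QSDE comes from a Hamiltonian and coupling operators. They are known for linear systems [14], $N$-level systems [5], oscillators with quadratic coupling [19], and nonlinear oscillators [7]. The mixed case was treated by Duffaut Espinosa, Miao, Petersen, Ugrinovskii and James [4]. They gave conditions for CCR preservation and for realizability as a cascade. Their setting has two levels, one field, no multiplicative noise on the oscillators, and no state variables other than the quadratures and Pauli operators. They pointed toward a full characterization of bilinear QSDEs with additive and multiplicative noise, and proposed including interaction Hamiltonians such as that of the Jaynes–Cummings model.

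Two other lines of work are close to this one. Hasenöhrl and Caro [10] give normal forms for bounded Lindblad generators with an invariant subalgebra. Invariance is a hypothesis there, whereas here it is deduced, and the generators are unbounded. Finite closure for oscillator systems has been studied for moment equations [1], [20], one-mode Hamiltonian Lie algebras [11], and one-mode filters [6].

An interaction brings products of system variables into the equations, and the natural remedy is to append them to the state. We therefore allow any finite, linearly independent list of polynomial auxiliary variables, together with any numbers of levels, oscillators and fields. As in [4], there is no scattering and realizability is algebraic. The contributions are as follows.

1. Preservation of the mixed CCRs forces a cascade, with no realizability assumption (Theorem 1). This gives necessary and sufficient conditions for realizability (Theorem 2 and Corollary 1).
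2. For one oscillator, all polynomial models that realize such a QSDE are listed, with no bound on their degree (Theorems 2 and 3).
3. Polynomial models in which only a finite-level observable, or only the quadratures, obey a finite bilinear QSDE are direct sums of cascades (Theorem 4). The extension proposed in [4] is impossible within finite bilinear QSDEs, except for the interaction that a cascade already contains (Corollary 2).
4. If the couplings are at most linear and the Hamiltonian is at most quadratic in the quadratures, finite closure of the mean equations of the $N$-level variables already forces a cascade (Theorem 5).

Section II fixes the models, and Section III collects the algebraic tools. Section IV treats CCR preservation, Section V treats physical realizability, and Section VI concludes. Proofs are in the Appendix.

## II. Open Quantum Systems and Their Series Connection

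### A. Notation

For vectors of operators, $[u,v^T]=uv^T-(vu^T)^T$. The adjoint is denoted by $\dagger$, and $X\circ Y=\frac12(XY+YX)$. "Self-adjoint" means $X^\dagger=X$ on the stated common domain. With $m$ fields, put

$$J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad \Theta=I_n\otimes J,\qquad \mathbb J=I_m\otimes J,\qquad T=I_{2m}+i\mathbb J .$$

Field quadrature indices $j,k$ run over $1,\dots,2m$, and $\alpha$ runs over $0,\dots,2m$. Tensor products of algebras and domains are algebraic.

### B. Oscillator and $N$-level variables

Let $x_1$ list the quadratures $q=\mathsf a+\mathsf a^\dagger$, $p=i(\mathsf a^\dagger-\mathsf a)$ of $n$ oscillators. Let $x_2=(\lambda_1,\dots,\lambda_s)^T$, $s=N^2-1$, list the generalized Gell-Mann matrices. They satisfy

$$x_2x_2^T=\tfrac2N I_s+\Theta^+(x_2)+i\Theta^-(x_2),\qquad x_2^Tx_2=2s/N .$$

Here $\Theta^+(\beta)_{ab}=\sum_c d_{abc}\beta_c$ and $\Theta^-(\beta)_{ab}=\sum_c f_{abc}\beta_c$, where $d_{abc}$ and $f_{abc}$ are the totally symmetric and totally antisymmetric structure constants. The vector $x=(x_1^T\ x_2^T)^T$ obeys the *mixed CCRs*

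$$[x,x^T]=2i\begin{pmatrix}\Theta&0\\0&\Theta^-(x_2)\end{pmatrix}.\tag{1}$$

Let $\mathcal W$ be the algebra of polynomials in $x_1$, let $\mathcal M=\mathcal M_N=\mathbb C^{N\times N}$, and let $\mathcal A=\mathcal W\otimes\mathcal M$. The algebra $\mathcal A$ has center $\mathbb C$. It acts on the space $\mathcal D$ of vectors with finitely many oscillator quanta. Degrees in $\mathcal A$ are degrees in $x_1$.

### C. Open quantum systems

The field quadratures $w_{2l-1}=W_l+W_l^\dagger$ and $w_{2l}=i(W_l^\dagger-W_l)$ satisfy $dw\,dw^T=T\,dt$ [12]. Set $dw_0=dt$.

A *model* on $\mathcal A$ is a pair $G=(h,H)$, where $h_1,\dots,h_{2m},H\in\mathcal A$ are self-adjoint. It has Hamiltonian $H$, coupling operators $L_l=h_{2l}-ih_{2l-1}$, and scattering matrix $I$. Its Heisenberg and output equations are

$$dX=\sum_\alpha\theta_\alpha(X)\,dw_\alpha,\qquad dy=2\mathbb Jh\,dt+dw,$$

where

$$\theta_j(X)=i[h_j,X],\qquad \theta_0(X)=i[H,X]+\tfrac12\sum_j\theta_j^2(X)+\sum_{j,k}\mathbb J_{jk}\,\theta_j(X)\circ h_k.\tag{2}$$

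The map $\theta_0$ is the Lindblad generator. Equivalently,

$$\theta_0(X)=K^\dagger X+XK+\sum_{j,k}T_{jk}h_jXh_k,\qquad K=-iH-\tfrac12h^TTh.\tag{3}$$

The maps $\theta_\alpha$ annihilate $1$, commute with $\dagger$, and obey the Itô rules

$$\begin{aligned}\theta_j(XY)&=\theta_j(X)Y+X\theta_j(Y),\\ \theta_0(XY)&=\theta_0(X)Y+X\theta_0(Y)+\sum_{j,k}T_{jk}\theta_j(X)\theta_k(Y).\end{aligned}\tag{4}$$

For $c\in\mathbb R^{2m}$, the model $(h+c,\,H-h^T\mathbb Jc)$ has the same maps. A subspace is *invariant* if every $\theta_\alpha$ maps it into itself.

### D. Cascades

Let $G_1=(h^{(1)},H_1)$ and $G_2=(h^{(2)},H_2)$ be models on different tensor factors. The cascade in which $G_2$ drives $G_1$ is [9]

$$G_1\triangleleft G_2=\big(h^{(1)}+h^{(2)},\ H_1+H_2+h^{(1)T}\mathbb Jh^{(2)}\big).\tag{5}$$

For $X$ in the factor of $G_2$ and $Y$ in that of $G_1$, formula (2) gives

$$\begin{gathered}\theta_\alpha(X)=\theta^{(2)}_\alpha(X),\qquad \theta_j(Y)=\theta_j^{(1)}(Y),\\ \theta_0(Y)=\theta_0^{(1)}(Y)+\sum_j\theta_j^{(1)}(Y)\,(2\mathbb Jh^{(2)})_j .\end{gathered}\tag{6}$$

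## III. Some Algebraic Tools

Let $\mathcal R_0$ be the span of the entries of the solutions of all equations

$$d\Phi=\sum_\alpha M_\alpha\Phi\,dw_\alpha,\qquad\Phi(0)=I,$$

with constant complex square matrices $M_\alpha$. Put $\mathcal R=\mathcal A\otimes\mathcal R_0$. The first lemma is a form of the calculus of [12], [15].

**Lemma 1.** The processes in $\mathcal R$ form a $*$-algebra on a common invariant dense domain $\mathcal D\otimes\mathcal K$. Moreover:

(i) Each $F\in\mathcal R$ has a unique differential $dF=\sum_\alpha\partial_\alpha F\,dw_\alpha$ with $\partial_\alpha F\in\mathcal R$. The maps $\partial_\alpha$ act on the factor $\mathcal R_0$, commute with $\dagger$, and obey (4).

(ii) Each $F$ lies in a finite-dimensional $\partial$-invariant subspace. A $\partial$-invariant subspace whose elements all vanish at $t=0$ is zero.

The next two lemmas explain why feedback onto the $N$-level system is impossible. Its CCRs make its variables bounded, and a bounded polynomial cannot involve the oscillators.

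**Lemma 2.** An element of $\mathcal A$ whose quadratic form is bounded on the unit vectors of $\mathcal D$ lies in $\mathcal M$. If $F_1,\dots,F_r\in\mathcal R$ and $\sum_aF_a^\dagger F_a$ is a constant scalar, then every $F_a$ lies in $\mathcal M\otimes\mathcal R_0$.

**Lemma 3.** If $X\in\mathcal R^s$ satisfies $X(0)=x_2$ and $[X,X^T]=2i\Theta^-(X)$, then $X^TX=2s/N$.

For $g\in\mathcal A^{2n+s}$, with last $s$ entries $g^{(2)}$, define

$$\Delta(g)=[g,x^T]+[x,g^T]-2i\operatorname{diag}\big(0,\Theta^-(g^{(2)})\big).$$

**Lemma 4.** The following statements hold, also when $n=0$ or $N=1$.

(i) If $g$ has self-adjoint entries and $\Delta(g)=0$, then $g=i[Z,x]$ for a self-adjoint $Z\in\mathcal A$. In particular, every $*$-derivation of $\mathcal A$ has the form $i[Z,\cdot\,]$.

(ii) Vectors $g_\alpha$ with self-adjoint entries equal $\theta_\alpha(x)$ for some model if and only if

$$\Delta(g_j)=0\ \text{ for all }j,\qquad \Delta(g_0)+\sum_{j,k}T_{jk}\big(g_jg_k^T-(g_jg_k^T)^T\big)=0.\tag{7}$$

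These equations hold for $g_\alpha=(\partial_\alpha X)(0)$ whenever $X\in\mathcal R^{2n+s}$ starts at $x$ and satisfies (1).

For oscillators alone, this is essentially the criterion of [7]. Recovering a model from inner derivations is standard for quantum flows [17]. The next lemma is a polynomial counterpart of the normal form in [10].

**Lemma 5.** Let $\mathcal B_1,\mathcal B_2$ be algebras of the same kind as $\mathcal A$, with $n=0$ or $N=1$ allowed. A model on $\mathcal B_1\otimes\mathcal B_2$ leaves $\mathcal B_2$ invariant if and only if it equals $G_1\triangleleft G_2$ for models $G_1$ on $\mathcal B_1$ and $G_2$ on $\mathcal B_2$. If $\mathcal B_2$ is a matrix algebra, $h^{(2)}$ and $H_2$ can be chosen traceless.

**Definition 1.** An element of $\mathcal A$ is of *finite type* for $G$ if it lies in a finite-dimensional invariant subspace. A vector is of finite type if its entries are. The set of elements of finite type is denoted by $\mathcal C$.

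Thus $\mathcal C$ consists of the linear combinations of variables that occur in finite bilinear systems of Heisenberg equations of $G$.

**Lemma 6.** (i) $\mathcal C$ is an invariant unital $*$-algebra. There is a unital $*$-homomorphism $\varphi:\mathcal C\to\mathcal R$ with $\varphi(X)(0)=X$ and $\partial_\alpha\varphi=\varphi\theta_\alpha$.

(ii) For $G_1$ on $\mathcal W$ and $G_2$ on $\mathcal M$, the vector $x_1$ is of finite type for $G_1\triangleleft G_2$ if and only if it is of finite type for $G_1$.

## IV. Preservation of Mixed CCRs

Consider the QSDE with constant real coefficients

$$dz(t)=\big(A_0+Az(t)\big)dt+\sum_j\big(b_j+B_jz(t)\big)dw_j,\qquad z(0)=z=(x_1^T\ x_2^T\ x_3^T)^T.\tag{8}$$

The *auxiliary variables* $x_3$ are any finite, possibly empty, list of self-adjoint elements of $\mathcal A$. We assume throughout that $1$ and the entries of $z$ are linearly independent. Blocks such as $A_{02}$, $A_{12}$, $b_{j1}$ and $B_{j22}$ refer to this partition. The solution has self-adjoint entries in $\mathcal R$. A relation is *preserved* if it holds for all $t\ge0$.

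For $\beta\in\mathbb R^s$ and a real matrix $C_2$ with rows $c_1^T,\dots,c_{2m}^T$, consider the $N$-level model

$$G_2=\big(-\tfrac12\mathbb JC_2x_2,\ \beta^Tx_2\big),\qquad dy_2=C_2x_2(t)\,dt+dw.\tag{9}$$

One has $i[\beta^Tx_2,x_2]=-2\Theta^-(\beta)x_2$ and $x_2\circ(c^Tx_2)=\frac2Nc+\Theta^+(c)x_2$. By (2), the QSDE of this model has the coefficients (cf. [5])

$$\begin{gathered}b_{j2}=0,\qquad B_{j22}=\sum_k\mathbb J_{jk}\Theta^-(c_k),\qquad A_{02}=\frac1N\sum_jB_{j22}c_j,\\ A_{22}=-2\Theta^-(\beta)+\frac12\sum_jB_{j22}\big(B_{j22}+\Theta^+(c_j)\big).\end{gathered}\tag{10}$$

An *oscillator stage* is a finite QSDE $d\zeta=\sum_\alpha M_\alpha\zeta\,dw_\alpha$, with real matrices and self-adjoint initial values in $\mathcal W$, whose first $2n$ components start at $x_1$ and preserve the oscillator CCRs. Its initial values may include $1$ and need not be independent.

**Theorem 1.** (i) QSDE (8) preserves $[x_2,x_2^T]=2i\Theta^-(x_2)$ if and only if its equation for $x_2$ contains neither $x_1$ nor $x_3$, and (10) holds for some $\beta$ and $C_2$.

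(ii) It preserves the mixed CCRs (1) if and only if, in addition, $x_1(t)$ consists of the first $2n$ components of an oscillator stage in which the input $dw$ has been replaced by the output $dy_2$ of (9).

*Remark.* Nothing is assumed about the evolution of $x_3$, but its initial values must be polynomial. Indeed, let $\Pi=(-1)^{\mathsf a^\dagger\mathsf a}$, $H=\Pi\sigma_z$ and $h=0$. The span of $\{1,q,p\}\{1,\Pi\}\mathcal M_2$ is invariant, yet the equation for $\sigma_x$ contains $\Pi$.

## V. Cascade Physical Realizability

**Definition 2.** QSDE (8) is *physically realizable* if some model on $\mathcal A$ satisfies $\theta_0(z)=A_0+Az$ and $\theta_j(z)=b_j+B_jz$ for all $j$. That model also realizes an output $dy=Cx\,dt+dw$ if $2\mathbb Jh=Cx$.

This is the algebraic notion used in [4], [7]. Existence of a unitary propagator for a general unbounded model is neither assumed nor claimed.

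### A. The general characterization

Fix any vector $\pi$ of noncommutative polynomials such that $x_3=\pi(x)$.

**Theorem 2.** The following statements about (8) are equivalent.

(i) It is physically realizable.

(ii) It preserves (1) and the relation $x_3=\pi(x)$.

(iii) It is realized by $G_1\triangleleft G_2$, with $G_1$ a model on $\mathcal W$ and $G_2$ as in (9).

Furthermore, a model realizes some QSDE (8) if and only if it is such a cascade and $x_1$ is of finite type for $G_1$.

### B. Systems without auxiliary variables

**Corollary 1.** Let $x_3$ be empty. Preservation of (1) and physical realizability are each equivalent to the following three conditions together.

(i) $A_{21}=0$, all $B_{j12}$ and $B_{j21}$ vanish, and (10) holds for some $\beta$ and $C_2$.

(ii) $B_{j11}\Theta+\Theta B_{j11}^T=0$ for all $j$, and for all $\xi\in\mathbb R^{2n}$,

$$A_{11}\Theta+\Theta A_{11}^T+\sum_jB_{j11}\Theta B_{j11}^T+\sum_{j,k}\mathbb J_{jk}(b_{j1}+B_{j11}\xi)(b_{k1}+B_{k11}\xi)^T=0.$$

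(iii) $A_{12}=\sum_jb_{j1}c_j^T$ and $\sum_jB_{j11}\otimes c_j=0$.

Under these conditions, the output $dy=Cx\,dt+dw$ can also be realized if and only if all $B_{j11}$ vanish and $C=(C_1\ C_2)$ with $(b_{11}\ \cdots\ b_{2m,1})=\Theta C_1^T\mathbb J$.

*Remark.* Condition (ii) is the oscillator condition of [19, Theorem 1]. For $N=2$, $m=1$ and $B_{j11}=0$, condition (iii) is the consistency condition of [4, Theorem 6]. The zero block in the output matrix displayed there has to be replaced by $C_2$.

The blocks $B_{j11}$ are discarded in [4], but the CCRs do not force them to vanish. For $n=1$, an example is $dx_1=-\frac12x_1dt+Jx_1dw_1$, $dx_2=0$.

### C. All realizations with a single oscillator

Let $n=1$. A *tame pair* $(Q,P)$ is obtained from $(q,p)$ by finitely many real linear maps of determinant one and shears $(Q,P)\mapsto(Q,P+cQ^r)$, with $c\in\mathbb R$ and $r\in\mathbb N$. It generates $\mathcal W$ and satisfies $[Q,P]=2i$.

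Given such a pair, identify $\mathcal W$ with commutative polynomials in $Q,P$ by symmetric (Weyl) ordering, and let $\nabla=(\partial_Q,\partial_P)^T$. Define

$$\mathfrak g_1=\{\text{real polynomials of degree}\le2\},\qquad \mathfrak g_2=\{(a+bQ)P+f(Q):a,b\in\mathbb R,\ f\in\mathbb R[Q]\}.$$

**Theorem 3.** Let $n=1$ and let $(h,H)$ be a model on $\mathcal W$. Then $x_1$ is of finite type if and only if there are a tame pair, a choice $\mathfrak g\in\{\mathfrak g_1,\mathfrak g_2\}$, an element $g\in\mathfrak g$ and a number $\gamma\in\mathbb R$ such that, as commutative polynomials,

$$h_1,\dots,h_{2m}\in\mathfrak g,\qquad \nabla H+\sum_{j,k}\mathbb J_{jk}\,h_k\nabla h_j=\nabla g+\gamma\begin{pmatrix}P\\0\end{pmatrix}.\tag{11}$$

By Theorem 2, the models realizing a QSDE (8) with one oscillator are exactly the models (11) driven by an $N$-level system. The proof adapts the weighted-degree method of Dixmier [3] and Rentschler [18] to the Itô rule. The Hamiltonians in $\mathfrak g_2$ also occur in the classification of finite filters in [6].

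### D. Interaction Hamiltonians

One may ask for a finite description of only some of the variables. Consider an orthogonal decomposition

$$\mathbb C^N=\bigoplus_\mu\mathbb C^{N_\mu}\otimes\mathbb C^{N'_\mu}.\tag{12}$$

Write $G=\bigoplus_\mu G_\mu$ when $h$ and $H$ are block diagonal with blocks $G_\mu$.

**Theorem 4.** Let $G$ be a model on $\mathcal A$.

(i) An element $X\in\mathcal M$ is of finite type if and only if $\theta_{\alpha_1}\cdots\theta_{\alpha_r}(X)\in\mathcal M$ for all words of length $r\le N^2-1$. For some decomposition (12), these elements form the invariant algebra $\bigoplus_\mu\mathcal M_{N_\mu}\otimes I$, and

$$G=\bigoplus_\mu G'_\mu\triangleleft G^{\rm in}_\mu,$$

with $G_\mu^{\rm in}$ on $\mathcal M_{N_\mu}$ and $G'_\mu$ on $\mathcal W\otimes\mathcal M_{N'_\mu}$.

(ii) The vector $x_1$ is of finite type if and only if, for some decomposition (12),

$$G=\bigoplus_\mu G_\mu^{\rm out}\triangleleft\big(G_\mu^{\rm osc}\triangleleft G_\mu^{\rm in}\big),$$

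where the three models act on $\mathcal M_{N'_\mu}$, $\mathcal W$ and $\mathcal M_{N_\mu}$, and $x_1$ is of finite type for each $G^{\rm osc}_\mu$.

For a qubit, part (ii) leaves three arrangements. The qubit drives the oscillators, the oscillators drive the qubit, or a conserved qubit observable selects one of two oscillator models.

**Corollary 2.** (i) Let $h=-\frac12\mathbb J(C_1x_1+C_2x_2)$ and $H=H_1+H_2+x_1^TRx_2$, where $H_1\in\mathcal W$ has degree at most two and $H_2\in\mathcal M$. This model realizes a QSDE (8) if and only if $R=\frac14C_1^T\mathbb JC_2$.

(ii) Let $n=1$, $N=2$ and

$$H=\omega_c\mathsf a^\dagger\mathsf a+\tfrac12\omega_0\sigma_z+g\,\mathsf a\sigma_++\bar g\,\mathsf a^\dagger\sigma_-,\qquad g\in\mathbb C\setminus\{0\}.$$

Suppose $L_1=\sqrt\kappa\,\mathsf a$ with $\kappa>0$, and $L_l\in\mathcal M$ for $l\ge2$. Then only the scalars are of finite type.

Under a degree restriction, it suffices to consider the drift, which governs expectations for vacuum inputs.

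**Theorem 5.** Let $\deg h_j\le1$ for all $j$ and $\deg H\le2$. The entries of $\theta_0^r(x_2)$, $r\ge0$, span a finite-dimensional space if and only if $G=G_1\triangleleft G_2$ with $G_1$ on $\mathcal W$ and $G_2$ on $\mathcal M$.

*Remark.* The degree restriction cannot be dropped. For $L=q\sigma_-$ and $H=\frac18q^3\circ p$,

$$\theta_0(q^{2r}\sigma_\pm)=\tfrac{r-1}2q^{2r+2}\sigma_\pm,\qquad\theta_0(q^{2r}\sigma_+\sigma_-)=\tfrac{r-2}2q^{2r+2}\sigma_+\sigma_-.$$

The span is finite-dimensional, although $\mathcal M$ is not invariant.

## VI. Conclusions and Future Research

For finite bilinear QSDEs with independent polynomial variables and no scattering, the mixed CCRs force the $N$-level system to be the first stage of a cascade. Auxiliary variables enlarge the class of oscillator stages, and for one oscillator the realizable stages are given by (11). They never permit feedback onto the $N$-level system.

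Two questions remain open here. One is an explicit list like (11) for several oscillators, where Rentschler's theorem is not available. The other is the extension to QSDEs with counting processes, to which the proof of Lemma 3 does not apply.

## Appendix: Proofs of Results

Besides quantum stochastic calculus [12], [17], two classical results are used.

*Whitehead's lemma* [13, Ch. III]. Let $V$ be a finite-dimensional module over a complex semisimple Lie algebra. Every linear map $c$ into $V$ with $c([a,b])=a\cdot c(b)-b\cdot c(a)$ has the form $c(a)=a\cdot v$.

*Rentschler's theorem* [18]. The kernel of a nonzero locally nilpotent derivation of $\mathbb R[Q,P]$ is $\mathbb R[u]$, where $\mathbb R[u,v]=\mathbb R[Q,P]$ for some $v$.

### Proof of Lemma 1

Let $\mathsf n$ be the field number operator and $\mathcal K=\bigcap_{r\ge1}\operatorname{Dom}(r^{\mathsf n})$. This space contains the exponential vectors.

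For fixed $t$, the Picard series writes an entry of $\Phi(t)$ as $F=\sum_{a,b}F_{ab}/(a!\,b!)$. Here $F_{ab}$ is a Wick-ordered integral with $a$ creators and $b$ annihilators, and its kernel has $L^2$ norm at most $c^{a+b+1}$. It vanishes on $\nu$-particle vectors if $b>\nu$. Otherwise it maps them to $(\nu-b+a)$-particle vectors, with norm at most

$$c^{a+b+1}\frac{\sqrt{\nu!\,(\nu-b+a)!}}{(\nu-b)!}\le c^{a+b+1}\sqrt{a!\,b!}\;2^{\nu+a}.$$

Summation gives $\|r^{\mathsf n}F\psi\|\le c_r\|(4r)^{\mathsf n}\psi\|$, so $F\mathcal K\subset\mathcal K$. Conjugating the matrices $M_\alpha$ gives the adjoints of the entries.

By the quantum Itô formula, products of entries of $\Phi$ and $\Phi'$ agree between exponential vectors with the entries of the solution whose coefficients are

$$M_j\otimes I+I\otimes M'_j,\qquad M_0\otimes I+I\otimes M'_0+\sum_{j,k}T_{jk}M_j\otimes M'_k.$$

All these operators have adjoints on $\mathcal K$, so they agree on $\mathcal K$. This proves the algebra property and (4). Uniqueness of differentials is the independence of the integrators [17, §27].

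Finally, the entries of each $\Phi$ span a finite-dimensional $\partial$-invariant space. For a basis of any finite-dimensional $\partial$-invariant subspace of $\mathcal R$, the matrix elements between tensor products of system and exponential vectors solve a homogeneous linear ODE. They vanish identically if they vanish at $t=0$. ∎

### Proof of Lemma 2

By truncation, the bound extends to tensor products of coherent states with vectors of $\mathbb C^N$. The normally ordered symbol of the element is therefore a bounded matrix polynomial, and hence is constant.

In the second statement, each $F_a(t)$ is bounded. Write $F_a=\sum_bX_b\otimes\phi_b$, using a basis of $\mathcal A$ that extends a basis of $\mathcal M$. For $\chi,\chi'\in\mathcal K$, the operator $\sum_b\langle\chi,\phi_b(t)\chi'\rangle X_b$ is bounded and so lies in $\mathcal M$. Hence $\phi_b=0$ whenever $X_b\notin\mathcal M$. ∎

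### Proof of Lemma 3

Let $\mathcal I\subset\mathcal R$ be the ideal of processes vanishing at $t=0$. By (4), $\partial_\alpha\mathcal I^{r+2}\subset\mathcal I^r$. Thus $\bigcap_r\mathcal I^r$ is $\partial$-invariant, and it is zero by Lemma 1.

Fix $\nu$ and work in $\mathcal R/\mathcal I^\nu$, where the elements of $1+\mathcal I$ are invertible. Suppose the entries of $X$ are simultaneously conjugate to $\lambda_a+E_a$ with $E_a\in\mathcal I^r$, where $1\le r<\nu$. This holds for $r=1$. The CCRs give

$$[\lambda_a,E_b]-[\lambda_b,E_a]\equiv2i\sum_cf_{abc}E_c\pmod{\mathcal I^{r+1}}.$$

So $\lambda_a\mapsto E_a$ is a cocycle of $\mathfrak{sl}_N$ with values in the finite-dimensional submodule $\sum_a\mathcal ME_a\mathcal M$ of $\mathcal I^r/\mathcal I^{r+1}$. Whitehead's lemma gives $Y\in\mathcal I^r$ with $E_a\equiv[Y,\lambda_a]$. Then

$$(1-Y)(\lambda_a+E_a)(1-Y)^{-1}\equiv\lambda_a\pmod{\mathcal I^{r+1}}.$$

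By induction, $X$ is conjugate to $x_2$ modulo $\mathcal I^\nu$. Therefore $X^TX-2s/N\in\mathcal I^\nu$ for every $\nu$. ∎

### Proof of Lemma 4

(i) The lower right block of $\Delta(g)=0$ says that $\lambda_a\mapsto g^{(2)}_a$ is a cocycle. Its values lie in the finite-dimensional module of elements of $\mathcal A$ of some bounded degree. By Whitehead's lemma, subtracting a vector $i[Z',x]$ makes $g^{(2)}=0$. The equation $\Delta(g)=0$ persists by the Jacobi identity.

The off-diagonal block now says that the first $2n$ entries $g_a$ commute with $\mathcal M$, so they lie in $\mathcal W$. The upper left block reads $[x_{1a},g_b]=[x_{1b},g_a]$. On Weyl symbols, the maps $[x_{1a},\cdot\,]$ are $2n$ linearly independent constant directional derivatives. The polynomial Poincaré lemma gives $u\in\mathcal W$ with $g_a=[x_{1a},u]$.

Thus the original $g$ equals $i[Z,x]$ for some $Z$. Since $g$ has self-adjoint entries, $Z$ can be replaced by $(Z+Z^\dagger)/2$. For a $*$-derivation $\delta$, apply this to $g=\delta(x)$.

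(ii) Applying $\theta_\alpha$ to (1) gives (7), and so does applying $\partial_\alpha$ at $t=0$. Conversely, assume (7). By (i), $g_j=i[h_j,x]$ for self-adjoint $h_j$. The drift $g_0'$ of the model $(h,0)$ satisfies the second equation of (7), so $\Delta(g_0-g'_0)=0$. Part (i) supplies $H$. ∎

### Proof of Lemma 5

Sufficiency follows from (6). Suppose $\mathcal B_2$ is invariant. By Lemma 4(i), $\theta_j=i[h_j^{(2)},\cdot\,]$ on $\mathcal B_2$ for some self-adjoint $h_j^{(2)}\in\mathcal B_2$. Then $h_j^{(1)}=h_j-h_j^{(2)}$ commutes with $\mathcal B_2$, so it lies in $\mathcal B_1$.

The model differs from $(h^{(1)},0)\triangleleft(h^{(2)},0)$ by the Hamiltonian $Z=H-h^{(1)T}\mathbb Jh^{(2)}$. Both models leave $\mathcal B_2$ invariant, and hence so does $i[Z,\cdot\,]$. The same argument gives $Z=H_1+H_2$. The operators $h_j^{(2)}$ and $H_2$ were chosen up to real constants, which proves the last claim. ∎

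### Proof of Lemma 6

(i) Sums and adjoints of invariant subspaces are invariant. By (4), so is the span of the products of two invariant subspaces. This proves the first assertion.

If $v$ is a basis of a finite-dimensional invariant subspace and $\theta_\alpha v=M_\alpha v$, set $\varphi(v)=\Phi v$. Then $\varphi(v)(0)=v$ and $\partial_\alpha\varphi(v)=\varphi(\theta_\alpha v)$. By Lemma 1(ii), these properties determine $\varphi$, so the definitions on different subspaces agree.

The processes $\varphi(XY)-\varphi(X)\varphi(Y)$ vanish at $t=0$, and by (4) they span a $\partial$-invariant space. They are therefore zero. The same argument applies to $\varphi(X^\dagger)-\varphi(X)^\dagger$.

(ii) If $V\subset\mathcal W$ is invariant for $G_1$, then $V\otimes\mathcal M$ is invariant for the cascade by (4) and (6).

Conversely, let $V'$ be finite-dimensional, invariant for the cascade, and contain the entries of $x_1$. The span of $\mathcal MV'\mathcal M$ has the same properties. It is an $\mathcal M$-bimodule, so it equals $V\otimes\mathcal M$, where $V$ is its intersection with $\mathcal W$. Formula (6) gives first $\theta_j^{(1)}V\subset V$ and then $\theta_0^{(1)}V\subset V$. ∎

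### Proof of Theorem 1

For the model $(h,H)=G_2$ in (9), let $U\in\mathcal M\otimes\mathcal R_0$ solve

$$dU=\Big(K\,dt-i\sum_jh_j\,dw_j\Big)U,\qquad U(0)=I.$$

Its coefficients are matrices, so $U$ is unitary [12]. Let the maps $\theta_\alpha$ of $G_2$ act on the factor $\mathcal A$ of $\mathcal R$. For $F\in\mathcal R$, formulas (3) and (4) give

$$\begin{aligned}\partial_j(U^\dagger FU)&=U^\dagger(\partial_jF+\theta_jF)U,\\ \partial_0(U^\dagger FU)&=U^\dagger\Big(\partial_0F+\theta_0F+i\sum_{j,k}T_{jk}\big(h_j\,\partial_kF-(\partial_jF)h_k\big)\Big)U.\end{aligned}\tag{13}$$

(i) Suppose the relation is preserved. Lemma 3 gives $x_2(t)^Tx_2(t)=2s/N$. By Lemma 2, $x_2(t)$ has entries in $\mathcal M\otimes\mathcal R_0$. Its differential coefficients at $t=0$ therefore lie in $\mathcal M=\operatorname{span}\{1,x_2\}$. By linear independence, its equation contains neither $x_1$ nor $x_3$.

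Lemma 4 with $n=0$ now gives a model on $\mathcal M$ for that equation. Removing scalar parts as in Section II-C puts this model in the form (9), and (10) follows.

Conversely, under the stated conditions, (13) shows that $U^\dagger x_2U$ solves the equation for $x_2$. Thus $x_2(t)=U^\dagger x_2U$, which preserves the relation.

(ii) Let $\zeta$ be an oscillator stage and put $\tilde\zeta=U^\dagger\zeta U$. The entries of $\zeta$ commute with $\mathcal M$, so (13) becomes

$$\partial_j\tilde\zeta=M_j\tilde\zeta,\qquad\partial_0\tilde\zeta=M_0\tilde\zeta+\sum_jM_j\tilde\zeta\;c_j^Tx_2(t).$$

This is the stage driven by $dy_2$. Its solution in $\mathcal R$ is unique, because the entries of the difference of two solutions generate a $\partial$-invariant right ideal that vanishes at $t=0$.

The first $2n$ entries of $\tilde\zeta$ obey the oscillator CCRs and commute with $U^\dagger x_2U$. This proves sufficiency.

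If (1) is preserved, then $\xi=Ux_1(t)U^\dagger$ commutes with $x_2$. Its entries therefore lie in $\mathcal W\otimes\mathcal R_0$. They are self-adjoint, start at $x_1$, and obey the oscillator CCRs. Their iterated $\partial$-derivatives span a finite-dimensional real space. Appending a spanning set to $\xi$ gives an oscillator stage $\zeta$, and the first $2n$ entries of $U^\dagger\zeta U$ are $x_1(t)$. ∎

### Proof of Theorem 2

Assume (i). Then $z$ is of finite type, so $\mathcal C=\mathcal A$. By Lemma 1(ii), $z(t)=\varphi(z)(t)$. Since $\varphi$ is a unital homomorphism, (ii) holds. Theorem 1 then shows that $\mathcal M$ is invariant, and Lemma 5 gives (iii). Clearly (iii) implies (i).

Assume (ii). Lemma 4 gives a model that realizes the equations for $x$. Consider the set

$$\{F\in\mathcal R:\ (\partial_\alpha F)(0)=\theta_\alpha(F(0))\text{ for all }\alpha\}.$$

It is a unital algebra, because both families of maps obey (4). It contains the entries of $x(t)$, and hence those of $x_3(t)=\pi(x(t))$. So the model also realizes the equations for $x_3$, which proves (i).

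In the final assertion, necessity follows from the first paragraph and Lemma 6(ii). For sufficiency, (6) and Lemma 6(ii) show that the smallest invariant space containing $1$ and $x$ is finite-dimensional. It is spanned by self-adjoint elements. Completing $1,x$ to a self-adjoint basis gives a QSDE (8) with real coefficients. ∎

### Proof of Corollary 1

By Theorem 2, both properties are equivalent to realization by $G_1\triangleleft G_2$ with $G_2$ as in (9). By (6), this means that (i) holds and

$$\begin{gathered}\theta_j^{(1)}(x_1)=b_{j1}+B_{j11}x_1,\\ \theta_0^{(1)}(x_1)+\sum_j(b_{j1}+B_{j11}x_1)\,c_j^Tx_2=A_{01}+A_{11}x_1+A_{12}x_2 .\end{gathered}$$

The components of the last equation in $\mathcal W\otimes\lambda_a$ are condition (iii). The remaining component is $\theta_0^{(1)}(x_1)=A_{01}+A_{11}x_1$.

By Lemma 4 with $N=1$, such a $G_1$ exists exactly when (7) holds for these affine vectors $g_\alpha$. Here $\Delta(b+Bx_1)=2i(B\Theta+\Theta B^T)$. The $(a,b)$ entry of the sum in (7) is

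$$2i\sum_j(B_{j11}\Theta B_{j11}^T)_{ab}+2i\sum_{j,k}\mathbb J_{jk}\,g_{ja}\circ g_{kb}.$$

Symmetrically ordered monomials are linearly independent, so $x_1$ may be replaced by a real variable $\xi$. This gives (ii).

The QSDE determines $h$ up to a constant vector, and Section II-C shows that every constant is possible. Hence the output can be realized exactly when $h=-\frac12\mathbb JCx$ gives the noise coefficients. For $x_1$, this says $B_{j11}=0$ and $(b_{11}\cdots b_{2m,1})=\Theta C_1^T\mathbb J$. For $x_2$, injectivity of $\Theta^-$ shows that the second block of $C$ is $C_2$. ∎

### Proof of Theorem 3

Put $\vartheta_j=\theta_j$ and $\vartheta_0=\theta_0-\frac12\sum_j\theta_j^2$. This family has the same invariant subspaces as the $\theta_\alpha$. It obeys (4) with $T$ replaced by $i\mathbb J$. Let $\varepsilon_j=1$ and $\varepsilon_0=2$.

For a tame pair and a rational $\rho\ge1$, give $Q^aP^b$ the weight $a+\rho b$. This filters $\mathcal W$ by finite-dimensional spaces, and the associated graded algebra is the commutative algebra $\mathbb C[Q,P]$. Let $\tau\ge0$ be the least number such that, for all $\alpha$,

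$$\operatorname{wt}\vartheta_\alpha(Q)\le1+\varepsilon_\alpha\tau,\qquad\operatorname{wt}\vartheta_\alpha(P)\le\rho+\varepsilon_\alpha\tau .$$

By the product rule, $\vartheta_\alpha$ raises every weight by at most $\varepsilon_\alpha\tau$.

In Steps 1 and 2, assume that $x_1$ is of finite type, so that $\mathcal C=\mathcal W$. Fix a finite-dimensional invariant space $V$ containing $q$ and $p$.

*Step 1: leading forms when $\tau>0$.* The $\vartheta_\alpha$ induce maps $D_\alpha$ on $\mathbb C[Q,P]$ that are homogeneous of weight $\varepsilon_\alpha\tau$ and preserve real polynomials. By minimality of $\tau$, they are not all zero. The $D_j$ are derivations, and

$$D_0(XY)-D_0(X)Y-XD_0(Y)=i\sum_{j,k}\mathbb J_{jk}D_j(X)D_k(Y).$$

The left side is symmetric in $X,Y$ and the right side is antisymmetric. Both therefore vanish, so $D_0$ is also a derivation.

Choose $D=D_\alpha\ne0$, and let $\bar X$ denote the leading form of $X\in\mathcal W$. If $D^r\bar X\ne0$, then $\vartheta_\alpha^r(X)$ has weight $\operatorname{wt}X+r\varepsilon_\alpha\tau$. These weights are bounded because $X\in\mathcal C$. Thus $D$ is locally nilpotent, and its real kernel is $\mathbb R[u]$ as in Rentschler's theorem.

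The kernel is graded, so the leading form of $u$ is a polynomial in $u$ of the same weight as $u$. After subtracting a constant, $u$ is therefore homogeneous. Its linear part is nonzero, because the Jacobian of $(u,v)$ is a nonzero constant. Hence $u$ is linear if $\rho=1$. If $\rho>1$, then up to a factor $u$ is $Q$, $P$, or $P+cQ^\rho$ with $\rho$ an integer.

Since $V$ is invariant and $D$ raises weight, $D$ annihilates the leading form of every element of maximal weight in $V$. All these leading forms are therefore multiples of a single power of $u$.

*Step 2: $\tau=0$ for some pair and some $\rho$.* Suppose not. Choose a tame pair that minimizes the maximal ordinary degree $\nu\ge1$ of the elements of $V$. Apply Step 1 with $\rho=1$. After a linear change of pair, $u=Q$. Thus $Q^\nu$ occurs in $V$, and every other monomial $Q^aP^b$ occurring in $V$ has $a+b<\nu$.

Some such monomial has $b\ge1$, because $V$ generates $\mathcal W$. Let $\rho>1$ be the minimum of $(\nu-a)/b$ over the monomials with $b\ge1$. For this $\rho$, the maximal weight in $V$ is $\nu$. It is attained both by $Q^\nu$ and by a monomial containing $P$. Step 1 forces $u=P+cQ^\rho$, with $c\ne0$ and $\rho\ge2$ an integer.

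The tame pair $(Q,P')$ with $P'=P+cQ^\rho$ defines the same weighted filtration. Every monomial $Q^aP'^b$ occurring in $V$ now satisfies either $a+\rho b<\nu$ or $(a,b)=(0,\nu/\rho)$. In both cases $a+b<\nu$, which contradicts the choice of pair.

*Step 3: the list.* If $\tau=0$, one of the following holds, according as $\rho=1$ or $\rho>1$:

(a) all $\vartheta_\alpha(Q)$ and $\vartheta_\alpha(P)$ are affine;

(b) all $\vartheta_\alpha(Q)$ lie in $\mathbb R+\mathbb RQ$, and all $\vartheta_\alpha(P)$ lie in $\mathbb RP+\mathbb R[Q]$.

Conversely, (a) gives $\tau=0$ for $\rho=1$, and (b) gives $\tau=0$ for large $\rho$. The filtration is then invariant. So $x_1$ is of finite type exactly when (a) or (b) holds in some tame pair.

One has $\vartheta_j(Q)=2\partial_Ph_j$ and $\vartheta_j(P)=-2\partial_Qh_j$. The conditions on the $\vartheta_j$ therefore say that $h_j\in\mathfrak g_1$ in case (a), and $h_j\in\mathfrak g_2$ in case (b).

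The Weyl symbol of $X\circ Y$ is $XY$ plus the Moyal terms of even order at least two. These terms vanish when $X$ is a first derivative of $h_j$ and $Y=h_k$. For $\mathfrak g_1$, this is because $X$ is affine. For $\mathfrak g_2$, both factors are affine in $P$ and $\partial_Q\partial_PX=0$.

Consequently $\vartheta_0(Q)=2\eta_2$ and $\vartheta_0(P)=-2\eta_1$, where $\eta=\nabla H+\sum_{j,k}\mathbb J_{jk}h_k\nabla h_j$. Case (a) requires $\eta$ to be affine. Case (b) requires $\eta_1\in\mathbb RP+\mathbb R[Q]$ and $\eta_2\in\mathbb R+\mathbb RQ$. In each case, these vector fields are exactly those of the form $\nabla g+\gamma(P,0)^T$ with $g$ in the corresponding $\mathfrak g$. ∎

### Proof of Theorem 4

(i) By Lemma 6, $\mathcal N=\mathcal C\cap\mathcal M$ is a unital $*$-algebra of matrices, so it is spanned by its unitaries. For a unitary $u\in\mathcal N$, one has $\varphi(u)^\dagger\varphi(u)=1$. Lemma 2 gives $\varphi(u)\in\mathcal M\otimes\mathcal R_0$, whence $\theta_\alpha(u)=(\partial_\alpha\varphi(u))(0)\in\mathcal M$. Thus $\mathcal N$ is invariant, and the stated test is necessary.

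For sufficiency, let $X$ be nonscalar. Let $V_r$ be spanned by $1$ and the images of $X$ under words of length at most $r$. Then $\dim V_0=2$. If $V_{N^2-1}\subset\mathcal M$, a dimension count gives $V_r=V_{r+1}$ for some $r$. This space is invariant.

Every unital $*$-algebra of matrices has the form $\bigoplus_\mu\mathcal M_{N_\mu}\otimes I$ for some decomposition (12). Let $E$ be a central projection of $\mathcal N$. Since $\theta_j(E)\in\mathcal N$ commutes with $E$,

$$\theta_j(E)=\theta_j(E^2)=2E\,\theta_j(E).$$

As $1-2E$ is invertible, $\theta_j(E)=0$. The Itô term in (4) then vanishes, and the same argument gives $0=\theta_0(E)=i[H,E]$. Hence $G$ is block diagonal. Lemma 5, applied in each block, completes (i).

(ii) Suppose $x_1$ is of finite type, so that $\mathcal W\subset\mathcal C$. Commutators with $x_1$ differentiate symbols, so $\mathcal C$ is stable under differentiation. The matrix coefficients of the highest-degree monomials of any $X\in\mathcal C$ therefore lie in $\mathcal N$. Subtracting those terms and inducting on the degree gives $\mathcal C=\mathcal W\otimes\mathcal N$.

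In block $\mu$, both $\mathcal W\otimes\mathcal M_{N_\mu}$ and $\mathcal M_{N_\mu}$ are thus invariant. Two applications of Lemma 5 give the three stages. Formula (6) and Lemma 6(ii) show that $x_1$ is of finite type for $G_\mu^{\rm osc}$.

Conversely, the same two facts show that each diagonal block of $x_1$ is of finite type. Hence so is their sum $x_1$. ∎

### Proof of Corollary 2

(i) If the model realizes a QSDE (8), it is a cascade with $h^{(2)}$ traceless, by Theorem 2. Necessarily $h^{(1)}=-\frac12\mathbb JC_1x_1$ and $h^{(2)}=-\frac12\mathbb JC_2x_2$. The interaction term in (5) is then $\frac14x_1^TC_1^T\mathbb JC_2x_2$. Conversely, this value of $R$ gives a cascade with a linear oscillator model, and Theorem 2 applies.

(ii) The maps $\theta_1,\theta_2$ span the derivatives with respect to $\mathsf a$ and $\mathsf a^\dagger$. So $\mathcal C$ is stable under differentiation.

If $Y\in\mathcal C\cap\mathcal M$, then $\theta_0(Y)\in\mathcal M$ by Theorem 4. The coefficients of $\mathsf a$ and $\mathsf a^\dagger$ in $\theta_0(Y)$ give $[\sigma_\pm,Y]=0$, so $Y$ is scalar. By differentiation, every $X\in\mathcal C$ of degree at most one has the form

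$$X=c\,\mathsf a+c'\mathsf a^\dagger+Y,\qquad c,c'\in\mathbb C,\quad Y\in\mathcal M .$$

The element $\theta_0(X)\in\mathcal C$ also has degree at most one. Its coefficients of $\mathsf a$ and $\mathsf a^\dagger$ differ by scalars from $ig[\sigma_+,Y]$ and $i\bar g[\sigma_-,Y]$. These traceless matrices must be scalar, so they vanish and $Y$ is scalar.

Apply this conclusion to $\theta_0(X)$ itself. Its constant term $i(gc'\sigma_+-\bar gc\,\sigma_-)$ must be scalar, so $c=c'=0$. Thus $\mathcal C$ has no element of degree one. By differentiation, it has no element of higher degree. ∎

### Proof of Theorem 5

Sufficiency follows from (6). For necessity, let $\Pi_\nu$ project onto the states with at most $\nu$ oscillator quanta, and put $|Y|_\nu=\|\Pi_\nu Y\Pi_\nu\|$. Let $\Lambda_\ell$ be the bounded Lindblad generator (3) formed from $\Pi_\ell h_j\Pi_\ell$ and $\Pi_\ell H\Pi_\ell$.

The truncated $h_j$ change the number of quanta by at most one, and have norm $O(\sqrt{\nu+1})$ on the range of $\Pi_\nu$. The corresponding $K$ changes it by at most two, and has norm $O(\nu+1)$ there. So there is $c>0$, independent of $\ell$ and $\nu$, such that

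$$|\Lambda_\ell Y|_\nu\le c(\nu+1)|Y|_{\nu+2}.$$

For $X\in\mathcal M$, iteration gives

$$\frac{t^r}{r!}\,|\Lambda_\ell^rX|_\nu\le(2ct)^r\binom{\nu+r}{r}\|X\|.$$

This is summable in $r$ for $0\le t<1/(2c)$, whatever the value of $\nu$. Moreover, $\Pi_\nu\Lambda_\ell^r(X)\Pi_\nu=\Pi_\nu\theta_0^r(X)\Pi_\nu$ once $\ell\ge\nu+2r$.

By hypothesis, $e^{t\theta_0}X$ is defined in a finite-dimensional subspace of $\mathcal A$. Each $e^{t\Lambda_\ell}$ is unital and completely positive, and hence a contraction. Dominated convergence gives $|e^{t\theta_0}X|_\nu\le\|X\|$ for all $\nu$ and $0\le t<1/(2c)$. By Lemma 2, $e^{t\theta_0}X\in\mathcal M$ for these $t$. Differentiating at $t=0$ gives $\theta_0(\mathcal M)\subset\mathcal M$.

For $X\in\mathcal M$, put $Y_l=(\theta_{2l-1}+i\theta_{2l})(X)$. By (4),

$$\sum_lY_l^\dagger Y_l=\theta_0(X^\dagger X)-\theta_0(X^\dagger)X-X^\dagger\theta_0(X)\in\mathcal M .$$

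Each $Y_l$ is therefore bounded and lies in $\mathcal M$. For self-adjoint $X$, the real and imaginary parts of $Y_l$ are $\theta_{2l-1}(X)$ and $\theta_{2l}(X)$. Hence $\mathcal M$ is invariant, and Lemma 5 applies. ∎
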